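# Junction trees of prime blocks in linear time for graphical models with bounded cliques or generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimation and testing in a graphical model split along the junction tree of its prime blocks. The standard algorithms for this tree take $O(nm)$ time on a graph with $n$ vertices and $m$ edges, which is quadratic even for sparse models. We give a deterministic algorithm that takes $O(\omega m)$ time on a connected graph with clique number $\omega$, and computes no minimal triangulation. The same bound holds for the marked graph of a mixed model. For a hierarchical model whose generators have total size $N$ and at most $r$ variables each, the time is $O(2^rN)$. All three trees can thus be built in linear time when $\omega$ or $r$ is fixed. Without such a bound, an input of size $N$ takes $O(N\log N)$ time plus one batch of tests, of total size $O(N)$, asking whether given sets are complete or lie in a generator. Conversely, every such batch reduces in linear time to the construction of the tree. For arbitrary connected graphs we obtain the bound $O(m^{1.41})$.

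## 1. INTRODUCTION

A graphical model with many variables is usually analysed in pieces. Wang and Guo [25] showed that in three classes of models the indecomposable pieces form a junction tree. The pieces are the prime blocks of an undirected graph, the MP-blocks of the marked graph of a mixed model, and the HP-blocks of the interaction graph of a hierarchical model. The tree shows how estimates and tests decompose, and which variables can be collapsed over.

The tree is most useful for large sparse models, where finding it is itself expensive. The algorithms of [25] call Leimer's algorithm [17], a refinement of Tarjan's [23], which takes $O(nm)$ time. So do the later algorithms of [4] and [14]. Coudert and Ducoffe [6] obtained the bound $O(T+\min\{n^\mu,\omega^2n\})$. Here $\omega$ is the clique number, $O(n^\mu)$ is the cost of matrix multiplication, and $T$ is the cost of a minimal triangulation, for which the published general bounds are $O(nm)$ [22] and $O(n^\mu\log n)$ [13]. Their result gives linear or nearly linear time for planar graphs and for bounded degree or treewidth. It leaves open whether $\omega^{O(1)}m$ time suffices in general. The decomposition of hypergraphs by subsets of their edges was also studied in [19].

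In this paper we show that $O(\omega m)$ time suffices, for undirected and for marked graphs (Theorems 5.1 and 5.2). The value of $\omega$ need not be known. The bound is linear on every class of bounded clique number, and it is always $O(m^{3/2})$. For hierarchical models the time is linear whenever the generators have bounded size (Theorem 5.3), even if the interaction graph has large cliques. The same bounds hold for finding the smallest collapsible set that contains given variables (Corollary 5.1), the problem of [26].

We also determine the cost of the unrestricted problem, up to an additive term $O(N\log N)$ for inputs of size $N$. It is the cost of deciding which sets in a list of total size $O(N)$ are complete or, for hierarchical models, lie in a generator (Theorems 5.1, 5.3 and 5.4). For graphs this gives $O(m^{1.41})$ time. To our knowledge, no earlier published bound is subquadratic for all graphs with $m=O(n)$.

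The method replaces minimal elimination orderings by a weaker kind of ordering, which only has to respect the separators that the model allows. Section 3 shows that such an ordering determines the tree. Section 4, the main part of the paper, constructs one. Section 5 treats the three classes of models.

Several ingredients have precedents. Refining an ordered partition along paths through later vertices goes back to [22]; see also [7]. Our rounds resemble the repeated scan-first searches of [5], and halving is a standard device in partition refinement [21]. Other borrowed ideas are credited where they are used.

## 2. PRELIMINARIES

Input graphs are connected and have $n\ge2$ vertices and $m$ edges. For $G=(V,E)$ we write $G(Q)$ for the subgraph induced by $Q$, and $G-S$ for $G(V\setminus S)$. The boundary $\operatorname{bd}(C)$ is the set of vertices outside $C$ with a neighbour in $C$. A component $C$ of $G-S$ is *full* if $\operatorname{bd}(C)=S$.

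A *generating class* $\mathcal C$ is a list of nonempty sets, called generators, with union $V$. It need not be reduced. Its *size* is $N=\sum_{F\in\mathcal C}|F|$. Two vertices are adjacent in the *interaction graph* $G_{\mathcal C}$ if some generator contains both. The *incidence graph* joins each generator to its vertices.

**Definition 2.1.** A nonempty family $\mathcal S$ of complete sets of $G$ is *admissible* if it is closed under taking subsets. A nonempty set $Q$ is *$\mathcal S$-prime* if there is no $S\in\mathcal S$ for which $G(Q\setminus S)$ has two or more components. A maximal $\mathcal S$-prime set is an *$\mathcal S$-block*.

In the *graphical case*, $\mathcal S$ consists of all complete sets, and the $\mathcal S$-blocks are the prime blocks. In the *hierarchical case*, $G=G_{\mathcal C}$ and $\mathcal S$ consists of all subsets of generators, and the $\mathcal S$-blocks are the HP-blocks of [25]. In either case, a *membership batch* asks which sets in a given list belong to $\mathcal S$. Its size is the total size of these sets.

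A *junction tree* for $G$ is a tree whose nodes are subsets of $V$, such that every edge of $G$ lies in a node and the nodes containing any one vertex form a subtree. We allow one node to contain another. As in [25], the intersection of two adjacent nodes is called an *obstructor*. An obstructor separates in $G$ the remaining vertices on its two sides. Contracting an edge of the tree, and replacing its ends by their union, gives a junction tree in which the other obstructors are unchanged.

Fix an ordering of $V$. Let $D(v)$ be the component containing $v$ of the subgraph induced by $v$ and all later vertices, and put
$$M(v)=\operatorname{bd}(D(v)).$$
Unless $v$ is the first vertex, its parent $\pi(v)$ is the last vertex of $M(v)$. This defines the *elimination tree*, for elimination from the last vertex to the first. We use two standard facts [18].

- The subtree rooted at $v$ has vertex set $D(v)$, and $M(v)$ consists of ancestors of $v$. In particular, all earlier neighbours of $v$ are ancestors of $v$.
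- Replacing each $v$ by its *bag* $M(v)\cup\{v\}$ gives a junction tree for $G$. The obstructor between $v$ and $\pi(v)$ is $M(v)$.

All algorithms are deterministic and run on a word RAM. The following lemma combines two known results.

**Lemma 2.1.** *Suppose that the edges of a graph of size $N$ are inserted in groups, and that the sequence of groups is known in advance. In total time $O(N+q)$ we can report all merges of components and answer $q$ queries, made between groups, for the component of a vertex.*

*Proof.* Weight each edge by the number of its group. A minimum spanning forest for integer weights can be found in linear time [8]. After each group, the forest edges inserted so far span the current components. Unions along the edges of a forest known in advance, and finds, take constant amortized time [10]. □

In particular, we can find the elimination tree of $G_{\mathcal C}$ in $O(N)$ time by inserting the vertices into the incidence graph from last to first.

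## 3. CHARACTERIZATION OF BLOCKS BY VERTEX ORDERINGS

**Definition 3.1.** An ordering of $V$ is *$\mathcal S$-first* if, for every $S\in\mathcal S$ and any two full components of $G-S$, at least one of the two comes entirely after all vertices of $S$.

For example, let $G$ consist of the cycles $a_1,s,s',a_4,a_3,a_2$ and $s,b,b',s'$, which share the edge $ss'$. Take the graphical case and suppose that an ordering begins with $a_1,s$. The vertices $s'$ and $b$ have the same neighbours among these two, but $s'$ must precede $b$. What distinguishes $s'$ is the path $s',a_4,a_3,a_2,a_1$, which returns to an earlier vertex without using $s$. Section 4 is built on this observation.

An $\mathcal S$-first ordering determines the blocks by a contraction of the kind applied to minimal triangulations in [20] and [4].

**Theorem 3.1.** *Let $\mathcal S$ be admissible, and take the junction tree of bags of an $\mathcal S$-first ordering. Modify it in two steps.*

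1. *Contract every edge $(v,\pi(v))$ with $M(v)\notin\mathcal S$.*
2. *For each resulting node that is contained in one of its children, contract the edge to one such child.*

*The result is a junction tree whose nodes are exactly the $\mathcal S$-blocks and whose obstructors belong to $\mathcal S$.*

*Proof.* We first show that no $S\in\mathcal S$ separates two vertices $x,y$ of a bag $M(v)\cup\{v\}$. Otherwise, choose such an $S$ minimal under inclusion. The components of $G-S$ containing $x$ and $y$ are then full, so one of $x,y$ comes after all of $S$. But $x$ and $y$ are joined by a path with interior in $D(v)\setminus\{x,y\}$. Its interior vertices are later than both $x$ and $y$, so it avoids $S$, a contradiction.

Now let $Q$ be a node after step 1, and suppose that $S\in\mathcal S$ separates $x,y\in Q$ in $G$. Take a path of contracted edges from a bag containing $x$ to a bag containing $y$. Its obstructors are not in $\mathcal S$, so each has a vertex outside $S$. Each bag meets at most one component of $G-S$. Hence all bags on the path meet the same component, a contradiction.

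Thus any $x,y\in Q\setminus S$ are joined by a path in $G-S$. An excursion of this path outside $Q$ leaves and returns through a single obstructor. That obstructor is complete, so the excursion can be replaced by an edge. Therefore $Q$ is $\mathcal S$-prime.

Conversely, let $R$ be $\mathcal S$-prime. All obstructors after step 1 are in $\mathcal S$. So for each edge of the tree, $R$ lies in the union of the nodes on one side. Direct the edge towards that side. A node with no outgoing edge contains $R$.

Step 2 contracts downward paths along which the nodes strictly increase, and replaces each path by its lowest node. It remains to see that afterwards no node is contained in another. By the junction property we need only consider adjacent nodes. A node is not contained in its parent, because the highest vertex contracted into it does not occur in the parent. If a node were contained in a child, the lowest node of its path would equal the obstructor to that child. The child would then be attached to this lowest node, and step 2 would have extended the path. □

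A node with highest contracted vertex $t$ is the disjoint union of $M(t)$ and the vertices contracted into it. It is contained in a child exactly when it has the same size as their obstructor. Both steps can therefore be carried out in $O(n)$ time, given the elimination tree, the numbers $|M(v)|$, and the vertices $v$ with $M(v)\in\mathcal S$. The bags are never listed.

The next lemma lets us treat a graph as a generating class. *Maximum cardinality search* [24] repeatedly numbers an unnumbered vertex of largest weight, where the weight is the number of numbered neighbours. It takes $O(m)$ time. Let $F_v$ consist of $v$ and the neighbours numbered before it. The lemma is a form of a known property of the last vertex of this search [3, 14], and we include a proof.

**Lemma 3.1.** *If $S$ is complete in $G$, each $F_v$ meets at most one component of $G-S$.*

*Proof.* This is clear if $v\notin S$. Let $v\in S$, and consider the search before $v$ is numbered. Let $\sigma$ be the current number of numbered vertices in $S$. The weight of $v$ is at least $\sigma$. Call a component of $G-S$ *active* if it contains the most recently numbered vertex outside $S$.

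We claim that unnumbered vertices of inactive components have weight at most $\sigma$. This holds initially, and it is preserved when a vertex of $S$ or of the active component is numbered. Suppose that a vertex of an inactive component is chosen. Its weight is largest, so all unnumbered vertices have weight at most $\sigma$, and the claim is again preserved. Moreover, $v$ then has weight exactly $\sigma$, so it has no numbered neighbour outside $S$.

Hence, once $v$ has a numbered neighbour outside $S$, the active component does not change before $v$ is numbered. □

**Corollary 3.1.** *Let $\mathcal S$ be the family of complete sets of $G$, and let $\mathcal C=\{F_v:v\in V\}$. Then $\mathcal C$ has size $n+m$, and every member of $\mathcal S$ lies in a generator. An ordering that is $\mathcal S$-first for $G_{\mathcal C}$ is $\mathcal S$-first for $G$.*

*Proof.* A complete set lies in $F_v$ for its last numbered vertex $v$. For $S\in\mathcal S$, the graphs $G-S$ and $G_{\mathcal C}-S$ have the same components by Lemma 3.1. A component that is full in $G$ is full in its supergraph $G_{\mathcal C}$. □

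## 4. CONSTRUCTION OF THE ORDERING

Throughout this section, $\mathcal C$ is a generating class of size $N$ and $G=G_{\mathcal C}$. The family $\mathcal S$ is admissible, and each of its members lies in a generator. The graph $G$ is not stored.

### 4.1 Refinement of ordered partitions

We maintain an ordered partition of $V$. Each part is either a single *placed* vertex or a *cell*. A cell $(K,U)$ is a nonempty part $U$ together with a set $K$ of vertices from earlier parts, called its *pivots*. We begin with the single cell $(\emptyset,V)$.

For a cell $(K,U)$, let $X$ be the union of the earlier parts and $L$ the union of the later parts. An *$L$-path* is a path in $G$ whose interior, possibly empty, lies in $L$. For $p\in X\setminus K$ put
$$W(p)=\{u\in U: K\cup\{p,u\}\text{ lies in a generator}\}.$$
To *place* $u\in U$ is to remove it from $U$ and make it a part immediately before the cell. The following operations are allowed. Empty cells are discarded.

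- **(O1)** For $p\in X\setminus K$, replace the cell by $(K\cup\{p\},W(p))$ followed by $(K,U\setminus W(p))$.
- **(O2)** If $p\in X\setminus K$ has $W(p)=\emptyset$, and an $L$-path joins $p$ to $u\in U$, place $u$.
- **(O3)** If no $L$-path joins $X\setminus K$ to $U$, place any vertex of $U$.
- **(O4)** Replace the cell by the cells $(K,U\cap D)$, in any order, where $D$ runs over the components of $G(U\cup L)$.
- **(O5)** If $K\notin\mathcal S$, place all vertices of $U$ in any order.

**Theorem 4.1.** *Any sequence of these operations that places all vertices produces an $\mathcal S$-first ordering.*

*Proof.* Suppose that the final ordering fails for $S\in\mathcal S$ and full components $A,B$. Let $a$ and $b$ be their first vertices, with $a$ before $b$. Let $s$ be the last vertex of $S$. Then $b$ is before $s$.

We claim that at all times $b$ and $s$ lie in a common cell $(K,U)$ with $K\subseteq S$. This is absurd at the end, so the claim proves the theorem. It holds initially. While it holds, the choice of $b$ and $s$ gives
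$$X\cap B=\emptyset,\qquad L\cap S=\emptyset. \tag{1}$$
Consider an operation on this cell.

*(O1).* If $b\notin W(p)$, then $s\notin W(p)$, because $s$ ends up after $b$. If $b\in W(p)$, then $p$ is adjacent to $b$, so $p\in S$ by (1). The set $K\cup\{p,s\}$ is then contained in $S$, and hence in a generator. Thus $s\in W(p)$, and the new pivots $K\cup\{p\}$ lie in $S$.

*(O2).* The placed vertex is not $s$, which ends up after $b$. Suppose that it is $b$. By (1), the interior of the $L$-path avoids $S$, so $p\in B\cup S$. By (1) again, $p\in S$. As above, $s\in W(p)$, contrary to $W(p)=\emptyset$.

*(O3).* Again the placed vertex is not $s$. If it is $b$, then $a\in X$. Since $A$ is full, there is a path from $a$ to $s$ whose vertices other than $s$ lie in $A$. Let $p$ be its last vertex in $X$. Then $p\in A$, so $p\notin K$. The segment from $p$ to the next vertex of $U$ is an $L$-path, so (O3) was not applicable.

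*(O4).* By (1), the connected set $B\cup\{s\}$ lies in $U\cup L$. Hence $b$ and $s$ stay together.

*(O5).* This is not applicable, since $K\subseteq S$ implies $K\in\mathcal S$. □

With each cell we store the list
$$\mathcal A(K,U)=\{F\in\mathcal C:K\subseteq F,\ F\cap U\ne\emptyset\}.$$

**Lemma 4.1.** *The list of a cell $(K,U)$ covers $U$, and the lists of distinct cells are disjoint.*

*Proof.* Both statements hold initially. Every operation replaces a list by sublists that cover the new cells. In (O1), a generator of the list that contains $p$ does not meet $U\setminus W(p)$, so the two sublists are disjoint. In (O4), a generator is complete and so meets at most one component. □

In particular, each cell has a generator of its own that contains $K$. Storing all pivot sets therefore takes $O(N)$ space.

### 4.2 One round in linear time

A *round* treats every cell present at its start, from the last to the first. It runs in one of two modes, *plain* or *halving*.

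When the round reaches a cell, let $L_0$ be the set of vertices after that cell. A *link* is a component of the subgraph of the incidence graph induced by $\mathcal C\cup L_0$. A vertex outside $L_0$ *touches* a link if it belongs to one of the generators of the link. Two distinct vertices outside $L_0$ are joined by an $L_0$-path exactly when they touch a common link. The set $L_0$ grows by whole parts, in an order known at the start of the round. So Lemma 2.1 maintains the links.

Each link carries a linked list of vertices, its *record*. The record contains every vertex that touches the link, possibly several times, and any other entries are in $L_0$. At the start of the round each generator is a link, and its record lists its vertices. Records are concatenated when links merge.

To treat a cell, we first apply (O4). The resulting cells, called *pieces*, correspond to the components of the bipartite graph between the vertices of the cell and the links they touch. Fix a piece $(K,U_0)$ with list $\mathcal A$. Let $\Lambda$ be the set of links touched by $U_0$. No other piece touches these links. Put
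$$Y=\Big(\bigcup_{F\in\mathcal A}F\Big)\setminus(U_0\cup L_0).$$
The vertices of $Y$ precede the cell, and $K\subseteq Y$.

For each $\lambda\in\Lambda$, delete entries from the front of its record as long as they lie in $L_0\cup U_0\cup Y$. If an entry remains, call $\lambda$ *exposed*. Form a bipartite graph $J$ between $U_0\cup Y$ and $\Lambda$, as follows. A vertex of $U_0$ is adjacent to all links it touches. A vertex of $Y$ is adjacent to the links from whose records it has just been deleted. Then:

- **(J1)** An exposed link is touched by an earlier vertex $p\notin Y$. Such a vertex satisfies $p\notin K$ and $W(p)=\emptyset$.
- **(J2)** A link that is not exposed is adjacent in $J$ to every vertex that touches it.

The piece is refined by the search below. Afterwards $U_0$ joins $L_0$, the links of $\Lambda$ merge into one, and we append one copy of $Y$ to its record. This restores the defining property of records: every deleted entry is now in $L_0$ or in $Y$, and every vertex of $Y$ touches the merged link.

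The search keeps a *current cell* $(K,U)$, initially the piece. Whenever a vertex of $U_0$ is moved before the current cell, it enters a queue. A vertex of $U_0$ that is moved behind the current cell is *deferred*.

To *visit* a link that has not been visited, we mark it as visited and place all its $J$-neighbours in $U$ by (O2). Then we scan each of its deferred $J$-neighbours that has not been scanned, and visit all links adjacent to that vertex. Visiting a link a second time does nothing.

**Algorithm** Search_One_Piece

**Input:** A piece $(K,U_0)$, its list $\mathcal A$, the graph $J$, and a mode.

**Output:** A refinement of the piece into placed vertices and cells.

**Begin**

1. Put $\mathcal A'=\mathcal A$ and $t=|\mathcal A|$. Put $Y\setminus K$ in the queue. Visit every exposed link.
2. While the current cell is nonempty, do the following. If the queue is empty, place a vertex by (O3). Otherwise, remove a vertex $p$ from the queue, apply (O1) with $p$, and take one of two branches.
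   - (a) If the mode is plain, or $p$ lies in at most $t/2$ members of $\mathcal A'$, make the second new cell current. Delete from $\mathcal A'$ the members containing $p$. Visit every link adjacent to $p$.
   - (b) Otherwise, make the first new cell current. Delete from $\mathcal A'$ the members not containing $p$.

**End**

Cells that are created but do not become current wait for the next round.

**Lemma 4.2.** *A round uses only legal operations and takes $O(N)$ time. Let $(K',U')$ be a cell remaining after the round, and let $(K,U)$ be the cell at the start of the round from which it arose. In plain mode $|K'|=|K|+1$. In halving mode $|\mathcal A(K',U')|\le|\mathcal A(K,U)|/2$.*

*Proof.* **Legality.** A vertex enters the queue at most once, and becomes a new pivot only on leaving it. Hence the vertex $p$ in step 2 lies in $X\setminus K$, and (O1) is legal.

Each series of visits starts at a link touched by some $p\in X\setminus K$ with $W(p)=\emptyset$. In step 1 this follows from (J1). In branch (a) it holds because $W(p)$ has just been removed from the current cell. The series passes only through links and deferred vertices. It therefore follows $L$-paths from $p$, and its uses of (O2) are legal.

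For (O3), note that the neighbours of a link in the current cell are placed when the link is visited, so they are never deferred later. Consequently, between series of visits:

- no visited link has a neighbour in the current cell;
- if a deferred vertex is adjacent to a visited link, all links adjacent to that vertex are visited.

Suppose that the queue is empty and an $L$-path joins $p\in X\setminus K$ to $u\in U$. Trace the path back from $u$. Since other pieces touch no link of $\Lambda$, we obtain an alternating sequence of links of $\Lambda$ and deferred vertices, ending in a link $\lambda$ touched by $p$. If $\lambda$ is exposed, it was visited in step 1. If not, then $p$ is adjacent to $\lambda$ in $J$ by (J2). In that case $p$ has passed through the queue. Since $p\notin K$, it took branch (a), so $\lambda$ was visited. By the second property, all links of the sequence are visited. One of them is adjacent to $u$, which contradicts the first property. So (O3) is legal.

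**Progress.** At all times $\mathcal A'$ contains the list of the current cell, and each member of $\mathcal A'$ contains the current pivots. When a cell is left behind, its list consists of those generators deleted in that step which meet it. In plain mode only branch (a) occurs, and the cell left behind has one more pivot. In halving mode, either branch deletes at most $t/2$ generators.

**Time.** Write $d(u)$ for the number of generators containing $u$. We show that a piece costs
$$O\Big(\sum_{u\in U_0}d(u)+\sum_{F\in\mathcal A}|F|+e\Big), \tag{2}$$
where $e$ is the number of deleted record entries. This clearly covers its share of (O4), the construction of $Y$ and $J$, and all visits.

Within the same bound we list, for each vertex of $U_0\cup Y$, the members of $\mathcal A$ containing it. We also keep a count of the members of $\mathcal A'$ containing it. A generator is deleted from $\mathcal A'$ at most once, and is then scanned to update the counts.

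In branch (a), scanning the deleted generators finds $W(p)$. In branch (b), we run through $\mathcal A'$ to select the generators to delete. This costs $O(t)$, which we charge to the more than $t/2$ incidences of $p$ with $\mathcal A$. By Lemma 4.1, all vertices of $U$ had positive counts before the deletion, and those whose counts drop to zero form $U\setminus W(p)$. Thus branch (b) scans neither $W(p)$ nor the vertices of the retained generators. In both branches, the deleted generators pay for writing down the cell left behind, with its list and its pivots. This proves (2).

Over a round, the first sum in (2) totals at most $N$. So does the second, by Lemma 4.1. The records start with $N$ entries and receive $\sum|Y|\le N$ more, so at most $2N$ entries are deleted. Lemma 2.1 contributes $O(N)$. □

**Theorem 4.2.** *An $\mathcal S$-first ordering of $G_{\mathcal C}$ can be found in $O(N\log N)$ time, without testing any set for membership in $\mathcal S$. If all generators have at most $r$ vertices, it can also be found in $O(rN)$ time.*

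*Proof.* Lists are nonempty by Lemma 4.1. So by Lemma 4.2, no cell survives $\lfloor\log_2|\mathcal C|\rfloor+1$ halving rounds. After $j$ plain rounds every cell has $j$ pivots, and they form a proper subset of a generator. So no cell survives $r$ plain rounds. Theorem 4.1 applies in both cases. □

## 5. ALGORITHMS FOR CONSTRUCTING JUNCTION TREES FOR VARIOUS GRAPHICAL MODELS

It remains to decide which sets $M(v)$ belong to $\mathcal S$. Their total size can be quadratic, but only a linear amount has to be examined. In the graphical case we put $N=n+m$. The count of $|M(v)|$ below follows [11].

**Lemma 5.1.** *Consider the graphical or the hierarchical case, with any ordering of $V$. In $O(N)$ time, plus one membership batch of fewer than $n$ sets and size at most $2N$, we can compute all numbers $|M(v)|$ and find all $v$ with $M(v)\in\mathcal S$. Each such $M(v)$ can then be listed in time proportional to its size.*

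*Proof.* Consider first the hierarchical case. Attach each generator to the elimination tree as a leaf below its last vertex. The generators below $v$ are exactly those that meet $D(v)$, and their union is $D(v)\cup M(v)$. For each non-root $v$, let $P(v)$ be the set of vertices that occur both in a generator below $v$ and in a generator below $\pi(v)$ but not below $v$. Then $P(v)\subseteq M(v)$.

For each vertex $u$, list the generators containing $u$ in depth-first order. For each consecutive pair, find its lowest common ancestor $z$ and the two children of $z$ that lead to the pair. There are fewer than $N$ pairs altogether. The ancestors take $O(N)$ time [12]. The children are found by one depth-first traversal that keeps the current root path in an array.

The leaves below any node form an interval in depth-first order. Hence $u\in P(v)$ exactly when $v$ is one of the two children found for some pair belonging to $u$. This lists all sets $P(v)$, and shows that their total size is at most $2N$. Counting the distinct vertices in the generators below $v$ gives
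$$|M(v)|=\sum_{F\text{ below }v}|F|-\#\{\text{pairs with }z\in D(v)\}-|D(v)|.$$
These numbers are obtained by summing over subtrees. The batch consists of the sets $P(v)$ with $|P(v)|=|M(v)|$, that is, with $P(v)=M(v)$.

Suppose that $M(v)$ lies in a generator $F$. Then $\pi(v)\in F$, so $F$ is below $\pi(v)$. If $F$ is not below $v$, then $P(v)=M(v)$ and the batch detects $v$. If $F$ is below $v$, then $M(v)$ is the initial segment of $F$ ending at $\pi(v)$.

We detect this second possibility directly. Sort all generators by a bucket sort. For each $F$ and each $s\in F$ other than its last vertex, find the child $v$ of $s$ above $F$, by the same traversal as before. The initial segment of $F$ ending at $s$ is contained in $M(v)$. It equals $M(v)$ exactly when its length is $|M(v)|$. These comparisons take $O(N)$ time.

In the graphical case, use the generators $F'_v$ consisting of $v$ and its earlier neighbours in the given ordering. The ends of each edge added in their interaction graph have a common neighbour in $G$ that is later than both. So the sets $D(v)$ and $M(v)$ do not change. If $M(v)$ is complete in $G$, it lies in $F'_{\pi(v)}$, which is a leaf attached to $\pi(v)$. Hence $P(v)=M(v)$, and it suffices to test the sets of the batch for completeness in $G$. □

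**Algorithm** Junction_Tree_Of_Blocks

**Input:** A graph or a generating class.

**Output:** A junction tree of its prime blocks or HP-blocks.

**Begin**

1. If the input is a graph, form the generating class of Corollary 3.1.
2. Perform rounds until all vertices are placed.
3. For the original input, find the elimination tree and the vertices $v$ with $M(v)\in\mathcal S$ by Lemma 5.1.
4. Contract the tree as in Theorem 3.1, and list its nodes and obstructors.

**End**

The algorithm is correct by Corollary 3.1, Lemma 4.2 and Theorems 3.1 and 4.1. We now bound its running time.

### 5.1 Undirected graphs

**Theorem 5.1.** *For a connected graph with clique number $\omega$, a junction tree of all prime blocks can be constructed within each of the following bounds:*

1. *$O(\omega m)$ time, without knowledge of $\omega$, and hence $O(m^{3/2})$ time;*
2. *$O(m\log n)$ time plus one membership batch of size $O(m)$;*
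3. *$O(\min\{m^{2\mu/(\mu+1)},n^\mu\})$ time, where $\mu>2$ is any constant such that $t\times t$ zero–one matrices can be multiplied over the integers in $O(t^\mu)$ time.*

*Taking $\mu=2.38$ gives $O(m^{1.41})$.*

*Proof.* The final obstructors are among the sets of the batch, so step 4 takes $O(m)$ time. Bound 2 now follows from Theorem 4.2 and Lemma 5.1.

For bound 1, note that $O(m)$ pairs of vertices can be tested for adjacency in $O(m)$ time. We group the pairs by their first vertex and mark the neighbours of that vertex.

Use plain rounds. After each round, apply (O5) to every cell whose pivot set is not complete in $G$. Only the pairs involving the newest pivot need testing, and there are $O(m)$ of them by Lemma 4.1. The cells surviving round $j$ have complete pivot sets of size $j$. So at most $\omega+1$ rounds occur.

The batch is answered in stages. At stage $j$, test the $j$th vertex of each undecided set against the preceding vertices of that set. A stage costs $O(m)$, and every set is decided after at most $\omega+1$ stages. This gives $O(\omega m)$, and $\omega=O(\sqrt m)$.

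For bound 3 we use bound 2, and answer the batch by splitting according to degree as in [1, 15]. Perform $k$ stages, at cost $O(km)$. The undecided sets have more than $k$ vertices, so there are $O(m/k)$ of them. Reject those that contain a vertex of degree less than $k$. At most $2m/k$ vertices have degree at least $k$. Multiply the incidence matrix of the remaining sets by the adjacency matrix on these vertices. The product gives the number of neighbours of each vertex in each set, which decides completeness.

The cost is $O(km+(m/k)^\mu)$. For $k=\lceil m^{(\mu-1)/(\mu+1)}\rceil$ this is $O(m^{2\mu/(\mu+1)})$. Alternatively, one product of $n\times n$ matrices answers the whole batch. Both bounds absorb $O(m\log n)$. □

### 5.2 Marked graphs for mixed models

Let $V=\Delta\cup\Gamma$, where $\Delta$ contains the discrete and $\Gamma$ the continuous variables. An M-decomposition is a partition $(A,B,S)$ with $A,B$ nonempty, in which $S$ is complete and separates $A$ from $B$, and $A\subseteq\Gamma$, $B\subseteq\Gamma$ or $S\subseteq\Delta$. The MP-blocks are the maximal sets whose induced subgraphs have no M-decomposition.

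The star graph $G^\star$ has one new vertex $\star$, adjacent to all of $\Delta$. By [25, Theorem 5.1], $G(Q)$ has no M-decomposition if and only if $Q$ or $Q\cup\{\star\}$ is prime in $G^\star$. So the MP-blocks are the maximal sets obtained by deleting $\star$ from the prime blocks of $G^\star$.

**Theorem 5.2.** *For a connected marked graph, a junction tree of all MP-blocks can be constructed within the bounds of Theorem 5.1. It is rooted so that each non-root node $Q$, with obstructor $S$ towards its parent, satisfies $S\subseteq\Delta$ or $Q\setminus S\subseteq\Gamma$.*

*Proof.* If $\Delta=\emptyset$, apply Theorem 5.1. Otherwise $G^\star$ is connected, with at most $m+n$ edges and clique number at most $\omega+1$. Construct its tree of prime blocks, and root it at a block containing $\star$.

If an obstructor $S$ contains $\star$, then $S\setminus\{\star\}\subseteq\Delta$, since $S$ is complete. If it does not, it separates $\star$ from $Q\setminus S$, where $Q$ is the node below it. Then $Q\setminus S\subseteq\Gamma$. Thus the stated condition holds after $\star$ is deleted from all nodes.

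A node that is now contained in another node is contained in a neighbour $Q'$. Since the original blocks were incomparable, that node was $S\cup\{\star\}$, where $S$ is its obstructor with $Q'$ and $\star\notin Q'$. So $Q'$ is its child, and $Q'$ is contained in no other node. As $S$ is complete and $S\cup\{\star\}$ is prime, $\star$ is adjacent to all of $S$. Hence $S\subseteq\Delta$.

Contract each such node into one such child. All its obstructors lie in $\Delta$, so the condition is preserved. Exactly the maximal nodes remain. The contractions are found in linear time by comparing sizes. □

Listing the nodes from the root downwards gives a sequence with the marked running intersection property of [25].

### 5.3 Generating classes of hierarchical models

We first bound the size of the output.

**Lemma 5.2.** *The HP-blocks of a generating class of size $N$ have total size $O(N)$.*

*Proof.* Take the tree of Theorem 3.1. Each generator is complete, so we can assign it to a block containing it. Fix a vertex $u$ lying in $d$ generators, and suppose that the subtree $T_u$ of blocks containing $u$ has an edge. Call a node of $T_u$ *idle* if it has degree at most two in $T_u$ and no generator containing $u$ is assigned to it.

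Let $Q$ be idle. Every neighbour of $u$ in $Q$ lies in the obstructor of an edge of $T_u$ at $Q$. Suppose that there is only one such obstructor $S$, or that there are two and $S$ contains the other. Then $S\setminus\{u\}$ separates $u$ from the nonempty set $Q\setminus S$ in $G(Q)$, which is impossible. So an idle node has degree two, and its two obstructors in $T_u$ are incomparable.

The obstructor $S$ of an edge of $T_u$ lies in some generator $F$. Consider the end of this edge nearer to the block to which $F$ is assigned. Either it is that block, or its next edge towards that block has an obstructor containing $S$. In both cases it is not idle.

Hence the number of edges of $T_u$ is at most the sum of the degrees of its non-idle nodes. Those of degree at most two contribute at most $2d$. There are at most $d$ leaves, so those of larger degree contribute at most $3d$. Thus $u$ lies in at most $5d+1$ blocks, and we sum over $u$. □

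**Theorem 5.3.** *For a generating class of size $N$ with connected interaction graph, a junction tree of all HP-blocks can be constructed in $O(N\log N)$ time plus one membership batch of size $O(N)$. If every generator has at most $r$ vertices, it can be constructed in $O(2^rN)$ time in total.*

*Proof.* The first statement follows from Theorem 4.2 and Lemmas 5.1 and 5.2. For the second, find the ordering in $O(rN)$ time. To answer the batch, write all subsets of all generators as sorted strings. Their total length is at most $2^rN$. A radix sort of these strings together with the sets of the batch finds all matches in $O(2^rN)$ time. □

### 5.4 Necessity of the membership batch

Lower bounds for decomposition in terms of $n$ were derived from simplicial vertices and triangles in [16] and [6]. The following reduction is of the same kind, but it preserves the size of the input and also covers generating classes.

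**Theorem 5.4.** *In both the graphical and the hierarchical case, a membership batch of size $N'$ for an input of size $N$ reduces in $O(N+N')$ time to finding the blocks of one input of the same kind and of size $O(N+N')$.*

*Proof.* Let $Q_1,\dots,Q_q$ be the sets of the batch. We may assume that each has at least two vertices. Add two nonadjacent vertices $y,y'$. Add two further nonadjacent vertices $z,z'$, and join both to all of $V\cup\{y,y'\}$. For each $i$, add a vertex $x_i$ joined to $Q_i$. In the hierarchical case, each new edge is a new generator. Membership in $\mathcal S$ does not change for subsets of $V$.

Every $S\in\mathcal S$ misses one of $y,y'$ and one of $z,z'$. Hence $R=V\cup\{y,y',z,z'\}$ remains connected when $S$ is removed. If $Q_i\notin\mathcal S$, then $x_i$ has a neighbour in $R\setminus S$. So
$$R\cup\{x_i:Q_i\notin\mathcal S\}$$
is $\mathcal S$-prime. If $Q_i\in\mathcal S$, then $Q_i$ separates $x_i$ from $z$. The displayed set is therefore the unique block containing $z$, and it gives all the answers. □

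### 5.5 Collapsibility

Call $U\subseteq V$ *closed* if every component of $G-U$ has its boundary in $\mathcal S$. A hierarchical model is collapsible onto $U$ exactly when $U$ is closed [2]. A mixed graphical model is collapsible onto $U$ exactly when each component $C$ of $G-U$ has a complete boundary and satisfies $C\subseteq\Gamma$ or $\operatorname{bd}(C)\subseteq\Delta$ [9]. This says that $U\cup\{\star\}$ is closed in $G^\star$ or, if $\Delta=\emptyset$, that $U$ is closed in $G$.

**Corollary 5.1.** *For a graphical, mixed or hierarchical model with connected graph, the smallest collapsible set containing a given set $R$ of variables can be found within the respective bounds of Theorems 5.1–5.3.*

*Proof.* It suffices to find the smallest closed superset of $R$ in the graphical and hierarchical cases. If $R\in\mathcal S$, which can be tested in linear time, then $R$ is closed.

Otherwise add two nonadjacent vertices $z,z'$, each joined to all of $R$. In the hierarchical case the new edges are generators. Every member of the enlarged family $\mathcal S$ misses a vertex of $R$ and one of $z,z'$. So $R\cup\{z,z'\}$ is prime. Find a block $Q$ containing it, and put $U=Q\cap V$.

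The boundary of each component of $G-U$ lies in an obstructor at $Q$, so $U$ is closed. Let $U'\supseteq R$ be closed, and suppose that $x\in U\setminus U'$. The component of $G-U'$ containing $x$ misses $R$. Its boundary is therefore a member of $\mathcal S$ separating $x$ from $z$. This contradicts the primeness of $Q$, so $U\subseteq U'$. □

## 6. DISCUSSION AND CONCLUSION

The junction trees of undirected, mixed and hierarchical models can be built by one procedure, in linear time when the cliques or generators have bounded size. The hierarchical case is the basic one. The star graph reduces marked graphs to undirected graphs, and maximum cardinality search reduces the ordering problem for undirected graphs to that for generating classes.

For unrestricted inputs, Theorem 5.4 shows that the remaining cost is that of recognizing which given sets may serve as separators. The factor $2^r$ in Theorem 5.3 arises only in this test. We do not know whether the additional $O(N\log N)$ term can be reduced to $O(N)$.

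Our bounds are worst-case bounds, and we have made no experiments. An implementation could use ordinary union–find in place of the structures of [8, 10, 12], at the price of an inverse Ackermann factor.
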